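\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algpseudocode}
\usepackage[shortlabels]{enumitem}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newcommand{\round}{\mathrm{round}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ring}{\mathcal{O}}

\begin{document}
\begin{frontmatter}

\title{Matrix Multiplication Emulation Using Rounded Floating-Point Products:\\ Halving the Asymptotic Product Count of the Ozaki-II Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ozaki-II scheme emulates high-precision matrix multiplication by low-precision products in which no rounding error occurs.
With $t$-bit floating-point products, it spends about $4s/t$ products on $s$ bits of accuracy.
We show that asymptotically half as many suffice if the products are allowed to round.
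The entries are approximated by algebraic integers of degree $N$, their real conjugates are multiplied by $N$ ordinary products, and all rounding errors of these products are then removed exactly.
For fixed $N$, inner dimension $k$, and normwise error $\gamma$ per product with $\gamma k$ small, the result has normwise error $O((\gamma k)^{N/2})$.
The conversions before and after the products use high precision and are not counted.
We also prove lower bounds for schemes that encode entry by entry and rely only on the exactness of integer products or on the standard error bound.
If $t\to\infty$, $s/t\to\infty$, $k\ge s$, and $\log k=o(t)$, the optimal number of products in this class is $(2+o(1))s/t$, and it is $(4+o(1))s/t$ if all products must be error-free.
For $k=256$, eight double-precision products guarantee 122 bits, compared with at most 91 bits for the Ozaki-II scheme.
The method does not reduce the number of INT8 products.
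\end{abstract}

\begin{keyword}
matrix multiplication \sep emulation \sep error analysis \sep algebraic integers \sep lower bounds
\MSC 65G50 \sep 68W40 \sep 11R80
\end{keyword}
\end{frontmatter}

%====================
\section{Introduction}
%====================
\subsection{Introduction}
Hardware and tuned libraries provide fast general matrix--matrix multiplication (GEMM) in only a few formats.
Higher precision is commonly emulated by several calls to such a routine, and for large matrices the number of calls determines the cost.
The Ozaki-I scheme~\cite{ozaki1} needs a number of calls that is quadratic in the target precision.
The Ozaki-II scheme~\cite{ozaki2} makes this number linear by means of the Chinese Remainder Theorem (CRT).
Uchino, Ozaki, and Imamura~\cite{uchino} analyzed its error in order to predict how many products a given accuracy requires.
Their truncation error bound is proportional to $\mathcal{P}^{-1/2}$, where $\mathcal{P}$ is the product of the moduli.
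The moduli are limited by the requirement that every product be error-free, so on a $t$-bit floating-point GEMM each product contributes about $t/4$ bits to the result.

In this work, we show that this requirement costs a factor of two.
We construct a scheme in which each product contributes asymptotically $t/2$ bits, although every product is computed with rounding errors.
The scheme needs nothing from the GEMM routine except an error bound, and it returns the exact product of slightly perturbed inputs (Theorem~\ref{thm:upper}).
We then prove that, among schemes that encode entry by entry and rely only on exactness or on the standard error bound, the rate $t/2$ is asymptotically optimal, and that error-free products cannot exceed the rate $t/4$ (Theorems~\ref{thm:lower} and~\ref{thm:count}).
These rates refer to many products and an inner dimension $k$ with $\log k\ll t$.
Finite cases, where the gain is smaller, are given in Section~\ref{sec:discussion}.

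The gain arises when the input format is about as wide as the accumulator, as in single- and double-precision GEMM (SGEMM and DGEMM).
On INT8 matrix engines the input format is the bottleneck, and our scheme gives no improvement there.

\subsection{Notation}
Let $A\in\mathbb{R}^{m\times k}$ and $B\in\mathbb{R}^{k\times n}$ have no zero row and no zero column, respectively.
Logarithms are to base 2, $E$ is an all-ones matrix, and $\|\cdot\|$ is the 2-norm.
The function $\round(\cdot)$ returns a nearest integer and acts elementwise, as do all scalar functions applied to matrices.
The working format has a $t$-bit significand and unit roundoff $u=2^{-t}$. Underflow and overflow are excluded.

A \emph{$\gamma$-engine} is any procedure that, given $X\in\mathbb{R}^{m\times k}$ and $Y\in\mathbb{R}^{k\times n}$, returns a matrix $Z$ with
\begin{equation}\label{eq:engine}
|Z-XY|_{ij}\le\gamma\,\|X(i,:)\|\,\|Y(:,j)\|\quad\text{for all }(i,j).
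\end{equation}
Rounding $X$ and $Y$ to the working format and calling a conventional GEMM gives a $\gamma$-engine with $\gamma=(k+3)u$ (Lemma~\ref{lem:dot}).
Throughout, $\gamma>0$ and
\[
\eta:=\gamma k.
\]
We count only calls to the engine.
The other operations, $O(N^2(mk+kn+mn))$ in number for $N$ calls, are taken to be exact unless stated otherwise.

%====================
\section{Related Work}
%====================
\subsection{Methods Based on Error-Free Products}
The Ozaki-I scheme~\cite{ozaki1,ootomo} cuts the entries into slices that are short enough to be multiplied exactly.
Rounded products appear in it only for trailing terms, and their errors remain in the result.
The Ozaki-II scheme~\cite{ozaki2} rounds the scaled inputs to integers and multiplies their residues modulo $N$ pairwise coprime moduli $p_\ell$.
With a floating-point GEMM, exactness is ensured by $kp_\ell^2\le 2^{t+2}$~\cite[Section~3.2]{ozaki2}.
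If entries in $[-1,1]$ are rounded with error at most $\delta$, the CRT requires $\mathcal{P}\gtrsim 2k/(2\delta)^2$.
Hence the number of bits $\log(1/\delta)$ is at most about
\begin{equation}\label{eq:os2}
\frac{N}{4}\,(t+2-\log k)+\frac{1-\log k}{2}.
\end{equation}
DGEMM is used in this way for multiple-precision matrices in~\cite{ozaki2,kouya}, and exact floating-point products are used for matrices over finite fields in~\cite{berthomieu}.
Mazumder, Calotoiu, and Hoefler~\cite{mazumder} minimize the number of products over a large family of CRT schemes and prove lower bounds for that family.
All products in their family are exact.

\subsection{Methods Based on Rounded Products or Algebraic Integers}
Computing a product approximately and rounding it back to a lattice is the principle of floating-point FFT multiplication~\cite{ss}.
Harvey~\cite{harvey} showed that a truncated integer product can be obtained from a real convolution with half the length and $3/2$ times the precision needed for the full product.
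Measured by length times precision, this replaces $4s$ by $3s$ for $s$-bit operands, and it is the closest precedent for the saving obtained here.
We reach $2s$.
Our conversions are more expensive than Harvey's, which is harmless for large matrices, and we make no claim about the multiplication of single integers.

The approximation of numbers by algebraic integers is not new.
It goes back at least to Cozzens and Finkelstein~\cite{cozzens} and has recently been applied to matrix engines~\cite{kostal}.
These methods compute exactly with the integer coordinates.
Cheon and Lee~\cite{cheon} use specially chosen cyclotomic units for encrypted fixed-point multiplication, and the multiplier $\lambda$ below is an element of a related kind.
The treatment of real embeddings on the same footing as residues is familiar from number-field codes~\cite{lenstra}.

Our lower bounds divide the products between the two operands, as in the classical bound for polynomial multiplication~\cite{winograd}.
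For arbitrary reconstruction rules, we combine this with a version of the entropy argument for priority encoding~\cite{pet}.

%====================
\section{Emulation Using Rounded Products}\label{sec:scheme}
%====================
The CRT keeps only a residue of each $t$-bit output, that is, about half of its bits.
The following scheme uses nearly all of them.
The constants and the function $\xi$ in Algorithm~\ref{alg:main} are defined in the next two subsections.

\begin{algorithm}\label{alg:main}
Let $\alpha_i\ge\|A(i,:)\|/\sqrt{k}$ and $\beta_j\ge\|B(:,j)\|/\sqrt{k}$ for all $i$ and $j$.
The following algorithm computes $C\approx AB$ with $N$ calls to a $\gamma$-engine.
\begin{algorithmic}[1]\setlength{\itemsep}{3pt}
\State $A':=\diag(\alpha)^{-1}A$,\quad $B':=B\,\diag(\beta)^{-1}$
\State $A_\ell:=\sigma_\ell(\xi(A'))$,\quad $B_\ell:=\sigma_\ell(\xi(B'))$ for $1\le\ell\le N$
\State $Z_\ell:\approx A_\ell B_\ell$ for $1\le\ell\le N$ \Comment{rounded products}
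\State $Q_\nu:=\round\bigl(\sum_{\ell=1}^N (W^{-1})_{\nu\ell}\,\sigma_\ell(\lambda)\,Z_\ell\bigr)$ for $1\le\nu\le N$ \Comment{removes the rounding errors}
\State $C:=\diag(\alpha)\cdot\bigl(\sum_{\nu=1}^N\omega_\nu Q_\nu\bigr)/(\lambda L^2)\cdot\diag(\beta)$
\end{algorithmic}
\end{algorithm}

\subsection{Determination of Constants}
Let $N\ge2$, let $p$ be a prime with $p\equiv1\pmod{2N}$, and set $c:=(p-1)/N$.
Such a prime exists for every $N$, and the best case is $p=2N+1$.
For a primitive root $r$ modulo $p$ and $\zeta:=\exp(2\pi\sqrt{-1}/p)$, define the Gaussian periods and their integer span
\[
\omega_\nu:=\sum_{j=0}^{c-1}\zeta^{\,r^{\nu-1+Nj}}\quad(1\le\nu\le N),\qquad
\Ring:=\mathbb{Z}\omega_1+\dots+\mathbb{Z}\omega_N.
\]
For $p=2N+1$, the periods are the numbers $2\cos(2\pi j/p)$, $1\le j\le N$.
The set $\Ring$ is a subring of $\mathbb{R}$ (Lemma~\ref{lem:const}).
The automorphism $\zeta\mapsto\zeta^{r^{\ell-1}}$ induces a ring homomorphism $\sigma_\ell\colon\Ring\to\mathbb{R}$ with $\sigma_\ell(\omega_\nu)=\omega_{\nu+\ell-1}$, where indices are taken modulo $N$.
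In particular, $\sigma_1$ is the identity.
Let $W$ be the symmetric $N\times N$ matrix with $W_{\ell\nu}:=\sigma_\ell(\omega_\nu)$.

We set
\begin{equation}\label{eq:delta}
\delta:=2\sqrt{N}\;p^{(N-1)/4}\bigl((p-1)\eta\bigr)^{N/2},\qquad
\varrho:=\frac{\sqrt{pN}}{2},\qquad L:=\frac{\varrho}{\delta},
\end{equation}
and assume that $\delta\le1/5$.
Finally, we fix a nonzero $\lambda\in\Ring$ such that
\begin{equation}\label{eq:lambda}
|\lambda|\le V_1:=\frac{\delta^2}{(1+\delta)^2N(p-1)\eta},\qquad
|\sigma_\ell(\lambda)|\le V_2:=\frac{N-1}{N(p-1)\eta}\quad(2\le\ell\le N).
\end{equation}
Lemma~\ref{lem:const} shows that $\lambda$ exists.
It can be found by enumerating points of an $N$-dimensional lattice.
None of the constants depends on $A$ or $B$, so they can be tabulated.

\subsection{Conversion to Conjugate Matrices}
For $a\in\mathbb{R}$, let
\[
\xi(a):=\sum_{\nu=1}^N\round(La\omega_\nu^*)\,\omega_\nu\in\Ring,\qquad \omega_\nu^*:=\frac{\omega_\nu-c}{p}.
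\]
Let $\theta(a)\in[-1/2,1/2]^N$ be the vector of rounding errors, $\theta_\nu(a):=\round(La\omega^*_\nu)-La\omega^*_\nu$.
By Lemma~\ref{lem:const}, $(\omega_\nu^*)_\nu$ is the first column of $W^{-1}$. Therefore,
\begin{equation}\label{eq:conj}
\sigma_1(\xi(a))=La+(W\theta(a))_1,\qquad \sigma_\ell(\xi(a))=(W\theta(a))_\ell\quad(2\le\ell\le N).
\end{equation}
Thus $Z_1$ is essentially the ordinary low-precision product of the inputs.
The other $N-1$ calls multiply linear combinations of the rounding errors $\theta$, which take the place of the residues.

\subsection{Reconstruction}
Since $\Ring$ is a ring, the matrix $\Gamma:=\xi(A')\xi(B')$ has entries in $\Ring$, and $\sigma_\ell(\Gamma)=A_\ell B_\ell$.
The engine returns $\sigma_1(\Gamma)$ with a very large absolute error and the other conjugates with very small absolute errors.
Multiplication by $\lambda$ preserves $\Ring$ and balances these errors.
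Line~4 then recovers the integer coordinates of $\lambda\Gamma$, and line~5 evaluates $\Gamma/L^2$.

%====================
\section{Theoretical Results}
%====================
Our first theorem gives the error of the scheme.

\begin{thm}\label{thm:upper}
Let $N\ge2$, let $p\equiv1\pmod{2N}$ be prime, and assume that $\delta$ in~\eqref{eq:delta} satisfies $\delta\le1/5$.
For every $\gamma$-engine, Algorithm~\ref{alg:main} returns
\[
C=(A+\Delta A)(B+\Delta B),\qquad |\Delta A|_{ih}\le\delta\alpha_i,\quad|\Delta B|_{hj}\le\delta\beta_j,
\]
where $\Delta A$ and $\Delta B$ do not depend on the errors of the engine.
In particular, for $\alpha_i=\|A(i,:)\|/\sqrt{k}$ and $\beta_j=\|B(:,j)\|/\sqrt{k}$,
\begin{equation}\label{eq:forward}
|AB-C|_{ij}\le(2\delta+\delta^2)\,\|A(i,:)\|\,\|B(:,j)\|.
\end{equation}
\end{thm}

For $p=2N+1$, this amounts to $\frac{N}{2}\bigl(\log(1/\eta)-O(\log N)\bigr)$ bits, which should be compared with~\eqref{eq:os2}.

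To state the lower bounds, we consider one entry $\sum_{h=1}^k a_hb_h$ of the product, with $a_h,b_h\in[-1,1]$.
An \emph{entrywise scheme} with $N$ products consists of arbitrary functions $f_\ell,g_\ell\colon[-1,1]\to\mathbb{R}$ for $1\le\ell\le N$ and an arbitrary reconstruction rule $\Phi\colon\mathbb{R}^N\to\mathbb{R}$.
It returns $\Phi(z_1,\dots,z_N)$, where each product is of one of two types.
\begin{itemize}
\item \emph{Rounded.} The value $z_\ell$ may be any number with
\begin{equation}\label{eq:std}
\Bigl|z_\ell-\sum_h f_\ell(a_h)g_\ell(b_h)\Bigr|\le\gamma\sum_h|f_\ell(a_h)g_\ell(b_h)|.
\end{equation}
\item \emph{Error-free.} The functions are integer-valued, $|f_\ell|\le F_\ell$ and $|g_\ell|\le G_\ell$ for positive integers with $kF_\ell G_\ell\le2^t$, and $z_\ell=\sum_h f_\ell(a_h)g_\ell(b_h)$.
\end{itemize}
Such a vector $z$ is called \emph{admissible} for the input.
The scheme is \emph{$s$-bit accurate} if $|\Phi(z)-\sum_ha_hb_h|\le2^{-s}$ for all inputs and all admissible $z$.
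It is \emph{$\delta$-exact} if always $\Phi(z)=\sum_h\tilde a_h\tilde b_h$, where $a\mapsto\tilde a$ and $b\mapsto\tilde b$ are fixed maps that move each point by at most $\delta$.

With fixed scaling factors, both Ozaki schemes are entrywise, and the Ozaki-II scheme with exact reconstruction is $\delta$-exact for its truncation error $\delta$.
Since~\eqref{eq:std} implies~\eqref{eq:engine}, Algorithm~\ref{alg:main} with $\alpha_i=\beta_j=1$ is a $\delta$-exact entrywise scheme with $N$ rounded products.

\begin{thm}\label{thm:lower}
Consider an entrywise scheme with $N_1$ rounded and $N_2$ error-free products, where $N:=N_1+N_2\ge1$.
Assume that $2N+2\le k\le2^t$ and $\eta\le1$, and let
\[
w_1:=\log(9N/\eta),\qquad w_2:=\log(9\cdot2^t/k).
\]
\begin{enumerate}[(a)]
\item If the scheme is $\delta$-exact, then
\[
\log(1/\delta)\le\frac{N_1w_1}{2}+\frac{(N_2+1)w_2}{4},
\]
and the second term can be omitted if $N_2=0$.
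\item If the scheme is $s$-bit accurate, then
\[
s\le\frac{N_1w_1}{2}+\frac{N_2w_2}{4}+5N^{3/4}\max(w_1,w_2)+3.
\]
\end{enumerate}
\end{thm}

By part~(a), every $\delta$-exact scheme with $N$ rounded products has $\delta\ge(\eta/(9N))^{N/2}$.
Thus, in this class, the exponent $N/2$ in~\eqref{eq:delta} is optimal for each $N\ge2$, and the factor $k$ in $\eta$ cannot be removed.
Part~(b) allows any reconstruction rule and yields the optimal product counts.

\begin{thm}\label{thm:count}
Let $\gamma=(k+3)2^{-t}$, and let $t\to\infty$ with $s/t\to\infty$, $k\ge s$, and $\log k=o(t)$.
The least number of products in an $s$-bit accurate entrywise scheme is $(2+o(1))s/t$, and Algorithm~\ref{alg:main} attains this count.
If all products must be error-free, the least number is $(4+o(1))s/t$, and the Ozaki-II scheme attains this count.
\end{thm}

Theorem~\ref{thm:upper} rests on Lemmas~\ref{lem:const}--\ref{lem:rec} below, which use the notation and assumptions of Section~\ref{sec:scheme}.
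Theorem~\ref{thm:lower} rests on Lemmas~\ref{lem:conf} and~\ref{lem:split}.

\begin{lem}[Properties of the constants]\label{lem:const}
The set $\Ring$ is a subring of $\mathbb{R}$, and
\[
W^{-1}=\frac{W-cE}{p},\qquad\|W\|=\sqrt{p},\qquad|\det W|=p^{(N-1)/2}.
\]
Every entry of $W^{-1}$ has magnitude less than $2c/p$.
There is a nonzero $\lambda\in\Ring$ satisfying~\eqref{eq:lambda}.
\end{lem}

\begin{lem}[Conversion error and product errors]\label{lem:conv}
For every $a\in\mathbb{R}$, we have $|\xi(a)/L-a|\le\delta$.
For fixed $(i,j)$, the errors $e_\ell:=(Z_\ell-A_\ell B_\ell)_{ij}$ satisfy
\[
|e_1|\le\eta(L+\varrho)^2,\qquad\sum_{\ell=2}^N|e_\ell|\le\eta\varrho^2.
\]
\end{lem}

\begin{lem}[Validity of $Q_\nu$]\label{lem:rec}
The matrices computed on line~4 of Algorithm~\ref{alg:main} satisfy $\sum_\nu\omega_\nu Q_\nu=\lambda\Gamma$.
\end{lem}

\begin{lem}[Indistinguishable inputs]\label{lem:conf}
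Consider an entrywise scheme with $k\ge2N+2$ and a nonempty finite set $X\subset[-1,1]$.
For each rounded product, let $F_\ell:=\max_X|f_\ell|$ and $G_\ell:=\max_X|g_\ell|$.
Suppose that $a,a',b,b'\in X$ satisfy
\begin{equation}\label{eq:conf}
|f_\ell(a)-f_\ell(a')|\,|g_\ell(b)-g_\ell(b')|\le
\begin{cases}\eta F_\ell G_\ell/N&\text{for each rounded product},\\0&\text{for each error-free product}.\end{cases}
\end{equation}
If the scheme is $s$-bit accurate, then $|a-a'||b-b'|\le2^{1-s}$.
If it is $\delta$-exact, then $\tilde a=\tilde a'$ or $\tilde b=\tilde b'$.
\end{lem}

\begin{lem}[Splitting inequality]\label{lem:split}
Let $d\ge\max(s,1)$ be an integer, $X:=\{j2^{-d}:0\le j<2^d\}$, and $w\ge1$.
For $1\le\ell\le N$, let $\varphi_\ell$ and $\psi_\ell$ be functions on $X$ with at most $2^{x_\ell}$ and $2^{y_\ell}$ values, where $x_\ell,y_\ell\le w$.
For $S\subset\{1,\dots,N\}$, write $\varphi_S:=(\varphi_\ell)_{\ell\in S}$, and similarly for $\psi$.
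Suppose that, for every $S$,
\[
\varphi_S(a)=\varphi_S(a')\ \text{ and }\ \psi_{S^c}(b)=\psi_{S^c}(b')\quad\Longrightarrow\quad|a-a'||b-b'|\le2^{1-s}.
\]
Then,
\[
s\le\frac14\sum_{\ell=1}^N(x_\ell+y_\ell)+5wN^{3/4}+3.
\]
\end{lem}

%====================
\section{Proofs}
%====================
\subsection{Properties}
We use three known facts.

\begin{lem}[\cite{jeannerod}]\label{lem:dot}
In round-to-nearest arithmetic, the inner product of floating-point vectors $x,y$ of length $k$, summed in any order, has error at most $ku|x|^T|y|$.
Consequently, if real vectors $x,y$ are first rounded to the working format and $(2k+2)u\le1$, the total error is at most
$((1+u)^2(1+ku)-1)|x|^T|y|\le(k+3)u|x|^T|y|$.
\end{lem}

\begin{lem}[Minkowski, see~\cite{cassels}]\label{lem:mink}
Let $W\in\mathbb{R}^{N\times N}$ be nonsingular, and let $U_1,\dots,U_N>0$ satisfy $\prod_\ell U_\ell\ge|\det W|$.
Then there is a nonzero $x\in\mathbb{Z}^N$ with $|(Wx)_\ell|\le U_\ell$ for all $\ell$.
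\end{lem}

\begin{lem}[Efron--Stein and Cantelli inequalities, see~\cite{blm}]\label{lem:es}
Let $Y$ be a function of $N$ independent random variables that changes by at most $w$ when one variable is changed.
Then $\mathrm{Var}\,Y\le Nw^2/4$.
If, in addition, $\Pr(Y\le1)\ge1/2$, then $\Ex Y\le1+\sqrt{\mathrm{Var}\,Y}\le1+w\sqrt{N}/2$.
\end{lem}

\subsection{Proof of Lemma~\ref{lem:const}}
\begin{proof}
Let $T$ be the subgroup of order $c$ in $(\mathbb{Z}/p\mathbb{Z})^\times$, and let $T_\nu:=r^{\nu-1}T$, so that $\omega_\nu=\sum_{x\in T_\nu}\zeta^x$.
Since $c$ is even, $-1\in T$, and each $\omega_\nu$ is real.
The powers $\zeta,\dots,\zeta^{p-1}$ form a $\mathbb{Z}$-basis of $\mathbb{Z}[\zeta]$.
Hence $\Ring$ is the set of elements of $\mathbb{Z}[\zeta]$ fixed by $T$, which is a ring, and $\omega_1,\dots,\omega_N$ is a $\mathbb{Z}$-basis of it.

The sum $\sum_{j=1}^{p-1}\zeta^{jx}$ equals $p-1$ if $x\equiv0$ and $-1$ otherwise.
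The number of pairs $(x,x')\in T_\nu\times T_{\nu'}$ with $x+x'\equiv0$ is $c$ if $\nu=\nu'$ and $0$ otherwise.
Therefore,
\[
(W^2)_{\nu\nu'}=\sum_{\ell=1}^N\sigma_\ell(\omega_\nu\omega_{\nu'})
=\frac1c\sum_{x\in T_\nu}\sum_{x'\in T_{\nu'}}\sum_{j=1}^{p-1}\zeta^{j(x+x')}=(pI-cE)_{\nu\nu'}.
\]
The eigenvalues of $W^2$ are $p$, with multiplicity $N-1$, and $p-cN=1$.
This gives $\|W\|$ and $|\det W|$.
From $\sum_\nu\omega_\nu=-1$ we have $WE=-E$, and thus $W(W-cE)=pI$.
Each period is a sum of $c$ cosines lying in $(-1,1]$, so $|\omega_\nu-c|<2c$.

Finally, \eqref{eq:delta} and $\delta\le1/5$ give
\[
V_1V_2^{N-1}=\frac{4\,p^{(N-1)/2}}{(1+\delta)^2\bigl(1+\frac{1}{N-1}\bigr)^{N-1}}\ge\frac{4}{1.44\exp(1)}\,p^{(N-1)/2}>|\det W|.
\]
Lemma~\ref{lem:mink} provides a nonzero $x\in\mathbb{Z}^N$ for which $\lambda:=\sum_\nu x_\nu\omega_\nu\neq0$ satisfies~\eqref{eq:lambda}, because $\sigma_\ell(\lambda)=(Wx)_\ell$.
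\end{proof}

\subsection{Proof of Lemma~\ref{lem:conv}}
\begin{proof}
We have $\|W\theta(a)\|\le\sqrt{p}\cdot\sqrt{N}/2=\varrho$.
Thus~\eqref{eq:conj} yields
\begin{equation}\label{eq:small}
|\xi(a)-La|\le\varrho=L\delta,\qquad\sum_{\ell=2}^N\sigma_\ell(\xi(a))^2\le\varrho^2.
\end{equation}
The rows of $A'$ have norm at most $\sqrt{k}$.
By~\eqref{eq:small},
\[
\|A_1(i,:)\|\le\sqrt{k}\,(L+\varrho),\qquad\sum_{\ell=2}^N\|A_\ell(i,:)\|^2\le k\varrho^2,
\]
and the same bounds hold for the columns of the matrices $B_\ell$.
The bound on $e_1$ follows from~\eqref{eq:engine}.
By~\eqref{eq:engine} and the Cauchy--Schwarz inequality,
\[
\sum_{\ell=2}^N|e_\ell|\le\gamma\sum_{\ell=2}^N\|A_\ell(i,:)\|\,\|B_\ell(:,j)\|\le\gamma k\varrho^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rec}}
\begin{proof}
Fix $(i,j)$ and write $\lambda\Gamma_{ij}=\sum_\nu x_\nu\omega_\nu$ with $x\in\mathbb{Z}^N$.
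Applying $\sigma_\ell$ gives $(Wx)_\ell=\sigma_\ell(\lambda)(A_\ell B_\ell)_{ij}$.
Hence the number that is rounded on line~4 is
\[
x_\nu+\sum_{\ell=1}^N(W^{-1})_{\nu\ell}\,\sigma_\ell(\lambda)\,e_\ell.
\]
By~\eqref{eq:lambda}, Lemma~\ref{lem:conv}, and $L+\varrho=\varrho(1+\delta)/\delta$,
\[
\sum_{\ell=1}^N|\sigma_\ell(\lambda)e_\ell|\le V_1\eta(L+\varrho)^2+V_2\eta\varrho^2
=\frac{\varrho^2}{N(p-1)}+\frac{(N-1)\varrho^2}{N(p-1)}=\frac{p}{4c}.
\]
The entries of $W^{-1}$ have magnitude less than $2c/p$, so the perturbation of $x_\nu$ is less than $1/2$.
Therefore, $(Q_\nu)_{ij}=x_\nu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}
\begin{proof}
Consider the two inputs whose first two terms are
\[
(a_1,b_1)=(a,b),\ (a_2,b_2)=(a',b')\qquad\text{and}\qquad(a_1,b_1)=(a,b'),\ (a_2,b_2)=(a',b),
\]
and whose other $k-2$ terms agree.
Let $J:=\lfloor(k-2)/N\rfloor\ge(k-N-1)/N\ge k/(2N)$.
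For each rounded product $\ell$, we fill $J$ of the other terms with a pair of points at which $|f_\ell|=F_\ell$ and $|g_\ell|=G_\ell$.
The remaining terms are arbitrary.
For both inputs, the right-hand side of~\eqref{eq:std} is then at least $\gamma JF_\ell G_\ell\ge\eta F_\ell G_\ell/(2N)$.

The exact values of the $\ell$th product for the two inputs differ by $(f_\ell(a)-f_\ell(a'))(g_\ell(b)-g_\ell(b'))$.
By~\eqref{eq:conf}, the vector of their midpoints is admissible for both inputs, and $\Phi$ returns a single value on it.
The true results differ by $(a-a')(b-b')$, which proves the first claim.
For a $\delta$-exact scheme, the prescribed results differ by $(\tilde a-\tilde a')(\tilde b-\tilde b')$, which must therefore vanish.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
Let $a$ be uniformly distributed on $X$, and let $a_{[v]}:=\lfloor2^va\rfloor$ for $0\le v\le d$.
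We write $\Ent$ for Shannon entropy with respect to $a$, so that $\Ent(a_{[v]})=v$.
Let $S_q$ be a random set containing each index independently with probability $q$.
Entropies are computed for a fixed set, and $\Ex$ then averages over the set.

Let $v_\varphi(S)$ be the largest $v\in\{0,\dots,d\}$ such that every fiber of $\varphi_S$ has diameter at most $2^{-v}$.
This quantity is nondecreasing in $S$.
Put $M:=\lceil N^{1/4}\rceil+1$ and $q_j:=j/M$.
For $1\le j\le M$, let $\mu_j$ be the largest $v$ with $\Pr(v_\varphi(S_{q_j})\ge v)\ge1/2$, and let $\mu_0:=0$.
Then $\mu_0\le\mu_1\le\dots\le\mu_M$.
Define $v_\psi$ and $\mu'_j$ in the same way from $\psi$.

First, we show that the leading $\mu_j$ bits of $a$ are almost determined by $\varphi_{S_{q_j}}$.
Let $Y(S):=\Ent(a_{[\mu_j]}\mid\varphi_S)$.
If $v_\varphi(S)\ge\mu_j$, then $a_{[\mu_j]}$ takes at most two values on each fiber, so $Y(S)\le1$.
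Adding an index $\ell$ to $S$ changes $Y$ by at most $\Ent(\varphi_\ell)\le w$.
Lemma~\ref{lem:es} gives
\begin{equation}\label{eq:defect}
\Ex\,\Ent(a_{[\mu_j]}\mid\varphi_{S_{q_j}})\le\epsilon:=1+w\sqrt{N}/2.
\end{equation}

Next, we bound the average of the $\mu_j$.
By the chain rule,
\[
h(v,q):=\frac1q\,\Ex\,\Ent(\varphi_{S_q}\mid a_{[v]})=\sum_{\ell=1}^N\Ex\,\Ent\bigl(\varphi_\ell\bigm|\varphi_{S_q\cap\{1,\dots,\ell-1\}},\,a_{[v]}\bigr).
\]
Since conditioning does not increase entropy, $h$ is nonincreasing in both $v$ and $q$, and $0\le h\le\sum_\ell x_\ell$.
The identity $\Ent(\varphi_S\mid a_{[v]})=\Ent(\varphi_S)+\Ent(a_{[v]}\mid\varphi_S)-v$ and~\eqref{eq:defect} imply
\[
D_j:=h(\mu_{j-1},q_j)-h(\mu_j,q_j)\ge\frac{\mu_j-\mu_{j-1}-\epsilon}{q_j}.
\]
Because $D_j\ge0$ and $1/q_j\ge4(1-q_j)\ge0$, it follows that $D_j\ge4(1-q_j)(\mu_j-\mu_{j-1}-\epsilon)$.
On the other hand, $h(\mu_j,q_j)\ge h(\mu_j,q_{j+1})$ gives $\sum_{j=1}^MD_j\le h(0,q_1)\le\sum_\ell x_\ell$.
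Summation by parts yields
\begin{equation}\label{eq:pet}
\frac1M\sum_{j=1}^{M-1}\mu_j\le\frac14\sum_{\ell=1}^Nx_\ell+\frac{(M-1)\epsilon}{2}.
\end{equation}
The same inequality holds for $\mu'_j$ and $y_\ell$.

Finally, we combine the two operands.
For every $S$,
\begin{equation}\label{eq:pair}
v_\varphi(S)+v_\psi(S^c)\ge s-3.
\end{equation}
This is clear if one of the terms equals $d$.
Otherwise, some fibers of $\varphi_S$ and $\psi_{S^c}$ have diameters greater than $2^{-v_\varphi(S)-1}$ and $2^{-v_\psi(S^c)-1}$, and the hypothesis gives~\eqref{eq:pair}.
For $1\le j\le M-1$, the complement of $S_{q_j}$ is distributed as $S_{q_{M-j}}$.
By maximality, each of the events $v_\varphi(S_{q_j})\le\mu_j$ and $v_\psi(S_{q_j}^c)\le\mu'_{M-j}$ has probability greater than $1/2$.
Both therefore occur for some set, and~\eqref{eq:pair} gives $\mu_j+\mu'_{M-j}\ge s-3$.
Summing over $j$ and using~\eqref{eq:pet}, we obtain
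\[
s-3\le\frac{M}{M-1}\cdot\frac14\sum_{\ell=1}^N(x_\ell+y_\ell)+M\epsilon
\le\frac14\sum_{\ell=1}^N(x_\ell+y_\ell)+\frac{Nw}{2(M-1)}+M\epsilon.
\]
The claim follows from $M-1\ge N^{1/4}$, $M\le3N^{1/4}$, and $\epsilon\le\frac32w\sqrt{N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
By Lemma~\ref{lem:rec}, line~5 returns
\[
C=\diag(\alpha)\,\frac{\Gamma}{L^2}\,\diag(\beta)=\Bigl(\diag(\alpha)\frac{\xi(A')}{L}\Bigr)\Bigl(\frac{\xi(B')}{L}\diag(\beta)\Bigr).
\]
The two factors do not depend on the engine, and Lemma~\ref{lem:conv} bounds their distances from $A$ and $B$ as stated.
For the particular choice of $\alpha$ and $\beta$, we have $\|\Delta A(i,:)\|\le\delta\|A(i,:)\|$ and $\|\Delta B(:,j)\|\le\delta\|B(:,j)\|$.
The Cauchy--Schwarz inequality applied to $C-AB=\Delta A\,B+A\,\Delta B+\Delta A\,\Delta B$ gives~\eqref{eq:forward}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
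\begin{proof}
For an error-free product, put $x_\ell:=\log(2F_\ell+1)$ and $y_\ell:=\log(2G_\ell+1)$.
Then $f_\ell$ and $g_\ell$ take at most $2^{x_\ell}$ and $2^{y_\ell}$ values, and $x_\ell+y_\ell\le\log(9F_\ell G_\ell)\le w_2$.

First, we prove (a).
If $N_2\ge1$, the error-free products can be partitioned into sets $S$ and $S'$ such that
\begin{equation}\label{eq:balance}
\sum_{\ell\in S}x_\ell\le\frac{(N_2+1)w_2}{4},\qquad\sum_{\ell\in S'}y_\ell\le\frac{(N_2+1)w_2}{4}.
\end{equation}
To see this, minimize $\sum_\ell(1-\pi_\ell)y_\ell$ over $\pi\in[0,1]^{N_2}$ subject to $\sum_\ell\pi_\ell x_\ell\le N_2w_2/4$.
At $\pi_\ell=y_\ell/(x_\ell+y_\ell)$, both sums equal $\sum_\ell x_\ell y_\ell/(x_\ell+y_\ell)\le N_2w_2/4$, so the minimum is at most $N_2w_2/4$.
An optimal vertex has at most one fractional coordinate $\pi_\ell$.
Rounding it up increases only the constrained sum, by $(1-\pi_\ell)x_\ell$.
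Rounding it down increases only the objective, by $\pi_\ell y_\ell$.
The product of these increments is at most $w_2^2/16$, so one of them is at most $w_2/4$.
This proves~\eqref{eq:balance}.
If $N_2=0$, take $S=S'=\emptyset$.

Let $R$ be the bound claimed in (a), and let $X$ consist of $\lfloor2^R\rfloor+1$ equally spaced points of $[-1,1]$, including both endpoints.
For each rounded product, divide each of $[-F_\ell,F_\ell]$ and $[-G_\ell,G_\ell]$ into $\lceil2\sqrt{N/\eta}\,\rceil\le2^{w_1/2}$ equal intervals.
Label $a\in X$ by the intervals containing $f_\ell(a)$ for the rounded products and by the values $f_\ell(a)$ for $\ell\in S$.
There are at most $\lfloor2^R\rfloor$ labels, so two distinct points $a,a'$ have the same label.
Using $g_\ell$ and $S'$, we find distinct points $b,b'$ in the same way.
The intervals have lengths at most $F_\ell\sqrt{\eta/N}$ and $G_\ell\sqrt{\eta/N}$, so~\eqref{eq:conf} holds.
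By Lemma~\ref{lem:conf}, two distinct points of $X$ have the same approximation.
Hence $2\delta\ge2/\lfloor2^R\rfloor$, which proves (a).

Next, we prove (b).
Let $X$ be as in Lemma~\ref{lem:split}.
For an error-free product, set $\varphi_\ell:=f_\ell$ and $\psi_\ell:=g_\ell$.
For a rounded product, divide each of $[-F_\ell,F_\ell]$ and $[-G_\ell,G_\ell]$ into $\lceil4N/\eta\rceil\le2^{w_1}$ equal intervals.
Let $\varphi_\ell$ and $\psi_\ell$ record the intervals containing $f_\ell$ and $g_\ell$, and put $x_\ell=y_\ell:=w_1$.
If $\varphi_\ell(a)=\varphi_\ell(a')$, the left-hand side of~\eqref{eq:conf} is at most $\eta F_\ell/(2N)\cdot2G_\ell$ for a rounded product and is zero for an error-free product.
The same holds if $\psi_\ell(b)=\psi_\ell(b')$.
Thus Lemma~\ref{lem:conf} verifies the hypothesis of Lemma~\ref{lem:split} with $w=\max(w_1,w_2)$.
Since $\sum_\ell(x_\ell+y_\ell)\le2N_1w_1+N_2w_2$, we obtain (b).
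\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}
\begin{proof}
The assumptions give $\log(1/\eta)=(1-o(1))t$ and $\log s=o(t)$.

For the lower bounds, we may assume that $N\le4s/t$.
Then Theorem~\ref{thm:lower}(b) applies for large $t$, and $w_1,w_2\le(1+o(1))t$.
Hence
\[
\frac{N_1}{2}+\frac{N_2}{4}+5N^{3/4}\ge(1-o(1))\frac{s}{t}.
\]
Since $N^{3/4}=o(s/t)$, we have $N\ge(2-o(1))s/t$ in general and $N\ge(4-o(1))s/t$ if $N_1=0$.

For the upper bounds, fix $\kappa>0$.
By the prime number theorem, there is a prime $p=2N+1$ with $N=(2+\kappa+o(1))s/t$.
Then $\log p=o(t)$, and~\eqref{eq:delta} gives $\log(1/\delta)=(1+\kappa/2-o(1))s$.
By Theorem~\ref{thm:upper} with $\alpha_i=\beta_j=1$, the error is at most $k(2\delta+\delta^2)$, which is below $2^{-s}$ for large $t$.
For the Ozaki-II scheme, the interval $[\frac12\sqrt{2^t/k},\sqrt{2^t/k}]$ contains $2^{(1/2-o(1))t}$ primes, each of which gives an error-free product.
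Any $\lceil(4+\kappa)s/t\rceil$ of them have $\log\mathcal{P}=(2+\kappa/2-o(1))s$.
This exceeds the $2s+O(\log k)$ bits needed to multiply inputs rounded to $s+\lceil\log k\rceil+2$ bits exactly.
Since $\kappa$ is arbitrary, the proof is complete.
\end{proof}

%====================
\section{Discussion}\label{sec:discussion}
%====================
Line~4 of Algorithm~\ref{alg:main} does not need high precision.
It is an inner product of length $N$, and $|Z_\ell|_{ij}\le(1+\gamma)\|A_\ell(i,:)\|\|B_\ell(:,j)\|$.
By Lemma~\ref{lem:dot}, evaluating it in the working format has the same effect on the proof of Lemma~\ref{lem:rec} as increasing $\gamma$ by $(N+3)(1+\gamma)u$.
For a conventional GEMM with $(N+3)(k+3)u\le1$, it therefore suffices to compute the constants with $\gamma=(k+N+7)u$.
High precision is then used only in the scaling, the conversion on line~2, and the $N$-term sum on line~5.
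The Ozaki-II scheme has corresponding steps.

Table~\ref{tab} evaluates the bounds for DGEMM with this value of $\gamma$.
It is computed from the formulas, and we report no implementation or timings.
For $k=256$, eight products exceed the 113 bits of quadruple precision, whereas the Ozaki-II scheme needs ten.
No $\delta$-exact entrywise scheme with eight error-free products reaches this accuracy.

\begin{table}[htbp]
\centering
\caption{Bits $\log(1/\delta)$ from $N$ calls to DGEMM ($t=53$, $p=2N+1$). The values for Algorithm~\ref{alg:main} are guaranteed by~\eqref{eq:delta} and rounded down. The values for the Ozaki-II scheme, from~\eqref{eq:os2}, and the limit for $\delta$-exact error-free schemes, from Theorem~\ref{thm:lower}(a), are rounded up.}
\label{tab}
\begin{tabular}{rlrrrrrr}
\hline
$k$ & & $N=5$ & $6$ & $8$ & $11$ & $14$ & $18$\\
\hline
64 & Algorithm~\ref{alg:main} & 87 & 104 & 137 & 184 & 231 & 292\\
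 & Ozaki-II & 59 & 71 & 96 & 133 & 169 & 218\\
 & error-free limit & 76 & 88 & 113 & 151 & 189 & 239\\
\hline
256 & Algorithm~\ref{alg:main} & 78 & 93 & 122 & 164 & 205 & 260\\
 & Ozaki-II & 56 & 67 & 91 & 126 & 161 & 208\\
 & error-free limit & 73 & 85 & 109 & 145 & 181 & 229\\
\hline
1024 & Algorithm~\ref{alg:main} & 68 & 81 & 106 & 142 & 178 & 224\\
 & Ozaki-II & 52 & 63 & 86 & 120 & 153 & 198\\
 & error-free limit & 70 & 81 & 104 & 139 & 174 & 220\\
\hline
\end{tabular}
\end{table}

The ratios in the table are well below the asymptotic factor of two, mainly because the worst-case value $\eta\approx k^2u$ is not close to $u$.
The advantage shrinks as $k$ grows and eventually disappears, so a long inner dimension should be cut into blocks.
If $\alpha_i$ and $\beta_j$ bound the entries of the entire row and column, all blocks share the same constants.
Their integer matrices $Q_\nu$ can then be added exactly, and line~5 is executed only once.

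The construction also applies beyond conventional GEMM.
Suppose that a routine evaluates a homogeneous integer polynomial of degree $D$ at any real vector $x$ with error at most $\eta\|x\|_\infty^D$, and that the data lie in $[-1,1]$.
Running it on the $N$ conjugates of the converted data gives errors $|e_1|\le\eta(L+\varrho)^D$ and $|e_\ell|\le\eta\varrho^D$ for $\ell\ge2$, where $L=\varrho/\delta$ and $\delta$ is now a free parameter.
Each row of $W^{-1}$ has absolute sum $(cN+1)/p=1$, so the rounding step succeeds if $|\sigma_\ell(\lambda)e_\ell|\le1/3$ for all $\ell$.
By Lemma~\ref{lem:mink}, such a $\lambda$ exists when
\[
\Bigl(\frac{\delta}{1+\delta}\Bigr)^D\ge p^{(N-1)/2}(3\eta\varrho^D)^N.
\]
For fixed $N$, $p$, and $D$, and small $\eta$, we therefore obtain the exact value at data perturbed by $O(\eta^{N/D})$.
This covers, for example, products of several matrices and fast matrix multiplication routines with such a normwise bound.

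The results have three limitations.
First, the accuracy in Theorem~\ref{thm:upper} is relative to row and column norms, so a wide exponent distribution requires additional products, as it does in~\cite{uchino}.
Second, the lower bounds do not cover encodings that mix the entries of a row, or schemes that exploit the exact rounding behavior of a particular kernel.
Third, because of the term $5N^{3/4}$, Theorem~\ref{thm:lower}(b) is informative only for very large $N$.
For practical $N$, the relevant bound is part~(a), which assumes $\delta$-exactness.

%====================
\section{Conclusion}
%====================
We have shown that high-precision matrix multiplication can be emulated by products that all commit rounding errors, and that these errors can be removed exactly.
In the asymptotic regime of Theorem~\ref{thm:count}, the resulting scheme uses half as many floating-point products as the Ozaki-II scheme and is optimal among entrywise schemes.
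In the same regime, the Ozaki-II scheme is optimal among entrywise schemes with error-free products, so the saving cannot come from better moduli or slicing within that class.
It remains open whether rounded products give a similar saving for exact integer matrix multiplication, and what the optimal count is when the input format is much narrower than an accumulator that still rounds.

\begin{thebibliography}{99}
\bibitem{ozaki1} K.~Ozaki, T.~Ogita, S.~Oishi, S.~M. Rump, Error-free transformations of matrix multiplication by using fast routines of matrix multiplication and its applications, Numer. Algorithms 59 (2012) 95--118.
\bibitem{ozaki2} K.~Ozaki, Y.~Uchino, T.~Imamura, Ozaki Scheme II: A GEMM-oriented emulation of floating-point matrix multiplication using an integer modular technique, arXiv:2504.08009 (2025).
\bibitem{uchino} Y.~Uchino, K.~Ozaki, T.~Imamura, Error analysis of matrix multiplication emulation using Ozaki-II scheme, arXiv:2602.02549 (2026).
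\bibitem{ootomo} H.~Ootomo, K.~Ozaki, R.~Yokota, DGEMM on integer matrix multiplication unit, Int. J. High Perform. Comput. Appl. 38 (2024) 297--313.
\bibitem{kouya} T.~Kouya, Ozaki Scheme II is fast on CPUs too: Multiple-precision matrix multiplication on Intel AMX-INT8 and Arm SVE2-i8mm, arXiv:2609.27831 (2026).
\bibitem{berthomieu} J.~Berthomieu, S.~Graillat, D.~Lesnoff, T.~Mary, Multiword matrix multiplication over large finite fields in floating-point arithmetic, arXiv:2601.07508 (2026).
\bibitem{mazumder} P.~Mazumder, A.~Calotoiu, T.~Hoefler, FP64 is all you want, INT8 is all you need, FP4/6/8 is all you have, arXiv:2609.37693 (2026).
\bibitem{ss} A.~Sch\"onhage, V.~Strassen, Schnelle Multiplikation gro{\ss}er Zahlen, Computing 7 (1971) 281--292.
\bibitem{harvey} D.~Harvey, Faster truncated integer multiplication, arXiv:1703.00640 (2017).
\bibitem{cozzens} J.~H. Cozzens, L.~A. Finkelstein, Computing the discrete Fourier transform using residue number systems in a ring of algebraic integers, IEEE Trans. Inform. Theory 31 (1985) 580--588.
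\bibitem{kostal} A.~Kostal-Vazquez, V.~Dimitrov, B.~Butler, Algebraic integer quantization for machine learning applications, arXiv:2610.12494 (2026).
\bibitem{cheon} J.~H. Cheon, J.~Lee, Encrypted fixed-point multiplication in quasilinear complexity, arXiv:2611.32157 (2026).
\bibitem{lenstra} H.~W. Lenstra, Jr., Codes from algebraic number fields, in: Mathematics and Computer Science II, CWI Monographs 4, North-Holland, 1986, pp. 95--104.
\bibitem{winograd} S.~Winograd, Some bilinear forms whose multiplicative complexity depends on the field of constants, Math. Systems Theory 10 (1977) 169--180.
\bibitem{pet} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, M.~Sudan, Priority encoding transmission, IEEE Trans. Inform. Theory 42 (1996) 1737--1744.
\bibitem{jeannerod} C.-P. Jeannerod, S.~M. Rump, Improved error bounds for inner products in floating-point arithmetic, SIAM J. Matrix Anal. Appl. 34 (2013) 338--344.
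\bibitem{cassels} J.~W.~S. Cassels, An Introduction to the Geometry of Numbers, Springer, 1959.
\bibitem{blm} S.~Boucheron, G.~Lugosi, P.~Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.
\end{thebibliography}

\end{document}
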